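# MINIMUM RISK BOUNDED FUNCTIONS UNDER INFINITELY MANY MOMENT CONDITIONS: AN EXACT CRITERION AND THE COX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Huber function minimizes a quadratic risk among bounded functions which share finitely many of its moments. Here the functions must also be orthogonal to an arbitrary closed space of integrable functions. The classical description of the minimizer is a Huber function for interior classes and a sign function for boundary classes. It is shown to hold for every choice of the finitely many moments if and only if least absolute deviation fits from that space exist. The criterion is verified for event history models with positive probability of survival to the end of the study, whose nuisance directions are closed under almost everywhere convergence. For the Cox model with bounded nondegenerate covariates and the same survival condition, the optimal influence function for any bound above the lowest one is exactly a clipped score with bounded multipliers. An explicit model in which the Huber form fails is also given.

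2020 *Mathematics Subject Classification*: 62F35, 62N02, 41A50.

*Key words and phrases*: Bounded influence, Cox model, Least absolute deviations, MRB function, Semiparametric model.

## 1. Introduction

The clipped score of Huber (1964) has the smallest variance among influence functions with a given bound (see Hampel et al. 1986). The main theorems of Wei (2013, Theorems 2.1, 2.3, and 2.4) extend this property to weighted risks and data-dependent bounds. They give a sufficient condition under finitely many moment conditions. For a constant bound and a finite dimensional parameter, the converse is also known. The optimal function is a Huber function if the bound exceeds its lowest possible value, and a sign function at that value (Rieder 1994, Section 5.5).

An infinite dimensional nuisance parameter imposes infinitely many moment conditions. Shen (1995) proved that the optimal function still exists and is unique. The Huber form remains sufficient, and it is known to be necessary in exponential mixture models. For general models, Hable et al. (2010) showed that the optimal function is a limit of solutions of parametric problems, and applied this to Cox regression. As Rieder (2013, Section 1.3) points out, such a limit need not have the Huber form. This article determines when the classical description survives and proves that it does in the Cox model.

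The parameter is fixed and suppressed throughout. The observation $Y$ takes values in a Polish space. For $u,v\in R^m$, let $u\cdot v=u^tWv$ and $|u|=(u\cdot u)^{1/2}$, where $W=U^tU$ is positive definite. The bound $c=c(Y)$ is positive and $E(c^2)<\infty$. Let $L$ be the Banach space of $R^m$-valued functions $z(Y)$ with $\|z\|=E(c|z|)<\infty$, and put

$$\mathcal K=\{\phi:|\phi|\le c\ \text{a.s.}\},\qquad \langle\phi,z\rangle=E(\phi\cdot z),\qquad R(\phi)=E|\phi|^2 .$$

Then $\mathcal K\subset L$, and $\mathcal K$ is the unit ball of the dual of $L$.

**Definition 1.1.** Let $\mathcal T$ be a closed linear subspace of $L$, let $f_1,\dots,f_d\in L$, and let $\mu\in R^d$. Put

$$\mathcal K_{\mathcal T}=\{\phi\in\mathcal K:\langle\phi,\xi\rangle=0\ \text{for all }\xi\in\mathcal T\},\qquad
\mathcal F=\{\phi\in\mathcal K_{\mathcal T}:\langle\phi,f_i\rangle=\mu_i,\ i\le d\}.$$

A minimizer of $R$ over $\mathcal F$ is a *minimum risk bounded (MRB) function*. A nonempty class $\mathcal F$ is *interior* if it contains a function with $|\phi|\le\kappa c$ for some constant $\kappa<1$. Otherwise it is a *boundary* class.

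For influence functions, $\mathcal T$ is generated by the constants and the nuisance scores. A constant bound above the lowest possible one gives an interior class.

**Definition 1.2.** An element $\xi\in\mathcal T$ is a *least absolute deviation (LAD) fit* of $f\in L$ if $\|f-\xi\|=\operatorname{dist}(f,\mathcal T)$. The space $\mathcal T$ is *proximinal* if every $f\in L$ has a LAD fit.

In Section 2, proximinality is shown to be the exact criterion and is established for event history models. Section 3 contains the applications, including the Cox model and a counterexample. A discussion follows in Section 4, and the proofs are collected in the last section.

## 2. Minimum Risk Bounded (MRB) Function

Let $\mathcal S=\mathcal T+\operatorname{span}(f_1,\dots,f_d)$. The generalized Huber function is

$$h(z)=z\min(1,c/|z|),\qquad h(0)=0 .$$

### 2.1. A single class

Part (a) of the first theorem is the classical sufficiency argument in the present generality. Part (b) reduces the existence of the infinite dimensional multiplier to one LAD problem.

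**Theorem 2.1.** *Let $\mathcal F$ be nonempty.*

*(a) There is a unique MRB function $\hat\phi$. If $z\in\mathcal S$ and $h(z)\in\mathcal F$, then $\hat\phi=h(z)$.*

*(b) If $\mathcal F$ is interior, there is $f\in\operatorname{span}(f_1,\dots,f_d)$ such that, for $\xi\in\mathcal T$, the equation $\hat\phi=h(f-\xi)$ holds if and only if $\xi$ is a LAD fit of $f-\hat\phi$.*

### 2.2. The exact criterion

The main result is the following theorem.

**Theorem 2.2.** *For a closed linear subspace $\mathcal T$ of $L$, the following conditions are equivalent:*

*(i) $\mathcal T$ is proximinal;*

*(ii) for every $f\in L$ there is $\xi\in\mathcal T$ such that $h(f-\xi)\in\mathcal K_{\mathcal T}$;*

*(iii) for all $d$, $f_1,\dots,f_d$, and $\mu$ for which $\mathcal F$ is nonempty, both statements below hold:*

- *(H) if $\mathcal F$ is interior, then $\hat\phi=h(z)$ for some $z\in\mathcal S$;*
- *(S) if $\mathcal F$ is a boundary class, then $\hat\phi=cz/|z|$ on $\{z\ne0\}$ for some nonzero $z\in\mathcal S$.*

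*If all elements of $\mathcal T$ vanish on a common event of positive probability, the equivalence remains true with (S) omitted.*

Condition (ii) says that every score can be recentered so that it is orthogonal to $\mathcal T$ after clipping. Proximinality also suffices for the mean square error problem of Rieder (1994, Theorem 5.5.7), in which the bound is not prescribed. Write $\|\phi\|_\infty=\operatorname{ess\,sup}|\phi|$.

**Corollary 2.1.** *Let $\mathcal T$ be proximinal for the norm $E|z|$, and let $f_1,\dots,f_d$ be integrable, $\mu\ne0$, and $\rho>0$. Suppose that some essentially bounded $\phi$ is orthogonal to $\mathcal T$ and satisfies $\langle\phi,f_i\rangle=\mu_i$ for all $i$. Among such functions, $R(\phi)+\rho^2\|\phi\|_\infty^2$ has a unique minimizer. It equals $h(z)$ for some $z\in\mathcal S$ and a constant bound $c>0$ satisfying $\rho^2c=E(|z|-c)_+$.*

### 2.3. Event history models

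Let $Z$ be a covariate. Given $Z$, an event of cause $j\in\{1,\dots,J\}$ occurs with cause-specific hazard $\alpha_j(t,Z)$. The censoring time $C\in[0,\tau]$ is conditionally independent of the time and cause of the event. The observation is $Y=(Z,X,\Delta)$, where $X$ is the minimum of $C$ and the event time, and $\Delta$ is the observed cause, with $\Delta=0$ under censoring.

Consider pairs $(a,b)$ of $R^m$-valued functions $a(Z)$ and $b_j(t,Z)$, $1\le j\le J$, and set $b_0=0$. A pair is regarded as one function on a disjoint union. This union carries the measure $\omega$ given by the law $P_Z$ of $Z$ for $a$, and by $\alpha_j\,dt\,dP_Z$ for $b_j$. If $\sum_j\int_0^\tau|b_j|\alpha_j\,dt<\infty$ a.s., the pair has the score

$$I(a,b)=a(Z)+b_\Delta(X,Z)-\sum_{j=1}^J\int_0^Xb_j(t,Z)\alpha_j(t,Z)\,dt .$$

For a linear space $\mathcal E$ of pairs, let $\mathcal T(\mathcal E)$ consist of those scores of pairs in $\mathcal E$ which are defined and belong to $L$.

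**Theorem 2.3.** *The space $\mathcal T(\mathcal E)$ is closed and proximinal if the following conditions hold:*

*(i) $\sum_j\int_0^\tau\alpha_j(t,Z)\,dt<\infty$ and $P(C=\tau\mid Z)>0$ a.s.;*

*(ii) $\mathcal E$ is closed under $\omega$-almost everywhere convergence of sequences;*

*(iii) the bound $c$ depends only on $Z$.*

*Hence (H) and (S) hold for every nonempty class with $\mathcal T=\mathcal T(\mathcal E)$.*

A subspace of $L$ whose unit ball is closed in probability is known to be proximinal (Bukhvalov and Lozanovskii 1973). That result does not give Theorem 2.3. For example, take $m=J=1$, $\alpha_1=1$, and all pairs with $a=0$. For $t_0<\tau$, the scores of $b=n1_{[t_0,t_0+1/n]}$ are bounded in $L$ and converge a.s. to $-1\{X>t_0\}$. The limit has nonzero mean and is not in $\mathcal T(\mathcal E)$.

## 3. Applications

### 3.1. Parametric families

Let $\mathcal T=\{0\}$ and $\mathcal S=\{M_1s+M_0\}$, where $M_1$ and $M_0$ range over constant matrices and vectors. Here $s$ is $Y$, a logarithmic derivative of the density, or its discrete analogue. The proofs of Wei (2013, Theorems 2.1, 2.3, and 2.4) reduce the conditions on the derivatives of $\phi$ to fixed values of $E(\phi s^t)$, along with $E(\phi)$. Theorem 2.1(a) therefore contains those results. In this formulation only $E(c|s_i|)<\infty$ is needed, and the competing functions need not be differentiable. Theorem 2.2 supplies the converse for all prescribed moments, including data-dependent bounds.

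### 3.2. Cox regression

Let $J=1$, $Z\in R^q$, $m=q$, and $\alpha_1(t,Z)=r\lambda(t)$, where $r=\exp(\beta^tZ)$. Put $\nu(t)=\int_0^t\lambda(s)\,ds$. The scores for $\beta$ and for the baseline hazard are

$$\Lambda=\Delta Z-rZ\nu(X),\qquad B\zeta=\Delta\zeta(X)-r\int_0^X\zeta\,d\nu .$$

As in Rieder (2013, Section 1.3), an influence function satisfies

$$E(\phi\Lambda^t)=I_q,\qquad E(\phi\,B\eta)=0\quad\text{for all real }\eta\in L_2(\nu),$$

together with one of two centering conditions:

- (I) $E(\phi)=0$, for errors in variables;
- (II) $E(\phi\mid Z)=0$, for error-free variables.

In either case, let $c_0$ be the infimum of $\|\phi\|_\infty$ over the influence functions.

**Theorem 3.1.** *Suppose that the following conditions hold:*

*(i) $Z$ is bounded and has a nonsingular covariance matrix;*

*(ii) $0<\nu(\tau)<\infty$ and $P(C=\tau\mid Z)>0$ a.s.*

*Then $c_0<\infty$. For every constant $c>c_0$, an influence function has minimum risk among those bounded by $c$ if and only if it equals*

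$$(A\Lambda+a+B\zeta)\min\left\{1,\frac{c}{|A\Lambda+a+B\zeta|}\right\}. \tag{3.1}$$

*Here $A$ is a positive definite matrix and $\zeta:[0,\tau]\to R^q$ is bounded. The term $a$ is a constant in case (I) and a bounded function of $Z$ in case (II).*

*For every $\rho>0$, the influence function minimizing $R(\phi)+\rho^2\|\phi\|_\infty^2$ also has the form (3.1), for some constant $c$.*

Since $\zeta$ is bounded, $B\zeta$ belongs to the usual square integrable tangent space. Thus, under (i) and (ii), the form (7) of Rieder (2013), given there as sufficient, is also necessary.

### 3.3. Other hazard models

By Fubini's theorem, condition (ii) of Theorem 2.3 holds if $a$ and, for each $j$ and $t$, the function $b_j(t,\cdot)$ are each either unrestricted or restricted to a given finite dimensional space. This covers the nuisance directions of competing risks, of finitely many strata, and of time-varying coefficients.

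It also covers the Cox model with an unknown covariate law and an unknown dropout hazard. For that model, take $C=\tau$ and treat dropout as a second cause, with $a$ and $b_2$ unrestricted. In these models the multiplier is asserted only to lie in $\mathcal T(\mathcal E)$.

### 3.4. A model without the Huber form

Consider the estimation of $E(Y^3)$ among the distributions on $[-1,1]$ with mean zero, at the uniform distribution, with $m=W=1$. The constants and nuisance scores generate

$$\mathcal T=\{\xi\in L:E(\xi Y)=E(\xi Y^3)=0\}.$$

Take $\mu=1$ and let $f_1$ be the multiple of $Y^3-3Y/5$ with $E(f_1Y^3)=1$. The influence functions are $\phi_t=Y^3-tY$, $t\in R$. Their risk $1/7-2t/5+t^2/3$ is increasing for $t\ge3/5$.

Let $1/4<c<2/5$. The class is interior because $|\phi_{3/4}|\le1/4$. The bound near $Y=1$ forces $t\ge1-c>3/5$. For $t=1-c$, the local extrema of $\phi_t$ in $(-1,1)$ have modulus $2(t/3)^{3/2}<1/4$. Hence $\hat\phi=\phi_{1-c}$ and $|\hat\phi|<c$ a.s.

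The equation $\hat\phi=h(z)$ would therefore force $z=\hat\phi$. But $E(zY)=0$ for all $z\in\mathcal S$, whereas $E(\hat\phi Y)=1/5-(1-c)/3\ne0$. Thus (H) fails for this whole interval of bounds.

## 4. Discussions

The proof of Theorem 2.2 uses standard convex duality. Behind it is the familiar fact that Huber's loss is the infimal convolution of the squared and absolute losses (see She and Owen 2011 for its use in regression).

In Theorem 2.3, mass which escapes through rare large jumps leaves a compensator behind, but the compensator costs no more in norm than the jumps did. Convex combinations and such jumps were studied for martingales by Delbaen and Schachermayer (1999). The splitting of the norm in the proof is of the type of Brézis and Lieb (1983).

The results describe the optimal function at a fixed parameter value. The construction of estimators from it is not treated, nor are censoring laws without an atom at the end of the study.

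## 5. Proofs

The Hahn–Banach theorem gives

$$\operatorname{dist}(f,\mathcal T)=\max_{\phi\in\mathcal K_{\mathcal T}}\langle\phi,f\rangle,\qquad f\in L. \tag{5.1}$$

For $z\in L$, the map $\langle\cdot,z\rangle$ is $L_2$-continuous on $\mathcal K$ by dominated convergence. Thus $\mathcal K_{\mathcal T}$ and $\mathcal F$ are bounded, closed, and convex in $L_2$, and hence weakly compact.

Put

$$\Gamma\phi=(\langle\phi,f_i\rangle)_{i\le d},\qquad D=\Gamma(\mathcal K_{\mathcal T}).$$

The set $D$ is convex and symmetric, so its relative interior is $\bigcup_{0<\kappa<1}\kappa D$. Therefore $\mathcal F$ is interior exactly when $\mu$ lies in the relative interior of $D$.

### 5.1. Theorem 2.1

The following lemma is used repeatedly.

**Lemma 5.1.** *(a) For $\phi\in\mathcal K$ and $z\in L$, the equation $\phi=h(z)$ holds if and only if $\langle\phi,z-\phi\rangle=\|z-\phi\|$. In that case $\langle\psi-\phi,z-\phi\rangle\le0$ for all $\psi\in\mathcal K$.*

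*(b) For $f\in L$, the functional $R/2-\langle\cdot,f\rangle$ has a unique minimizer $\phi_f$ on $\mathcal K_{\mathcal T}$. For $\xi\in\mathcal T$, the equation $\phi_f=h(f-\xi)$ holds if and only if $\xi$ is a LAD fit of $f-\phi_f$.*

#### 5.1.1. Proof of Lemma 5.1

Pointwise, $h$ is the projection onto the ball of radius $c$. For $|u|\le c$, it follows that $u=h(z)$ if and only if $(v-u)\cdot(z-u)\le0$ for all $|v|\le c$. Equivalently, the nonnegative quantity $c|z-u|-u\cdot(z-u)$ vanishes. Integration gives (a).

In (b), existence and uniqueness follow from weak compactness, continuity, and strict convexity. The first order condition is $\langle\psi-\phi_f,f-\phi_f\rangle\le0$ for all $\psi\in\mathcal K_{\mathcal T}$. By (5.1), for every $\xi\in\mathcal T$,

$$\langle\phi_f,f-\xi-\phi_f\rangle=\langle\phi_f,f-\phi_f\rangle=\operatorname{dist}(f-\phi_f,\mathcal T).$$

Now apply (a) with $z=f-\xi$. ∎

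#### 5.1.2. Proof of Theorem 2.1

A nonempty closed convex subset of $L_2$ has a unique element of smallest norm. Suppose that $z\in\mathcal S$ and $\phi=h(z)\in\mathcal F$. For $\psi\in\mathcal F$, the moment conditions give $\langle\psi-\phi,z\rangle=0$. By Lemma 5.1(a), $\langle\psi-\phi,\phi\rangle\ge0$. Hence $R(\psi)\ge R(\phi)+R(\psi-\phi)$, which proves (a).

For (b), the function

$$v(x)=\min\{R(\phi)/2:\phi\in\mathcal K_{\mathcal T},\ \Gamma\phi=x\}$$

is finite and convex on $D$. It has a subgradient $\ell$ at the relative interior point $\mu$ (Rockafellar 1970, Theorem 23.4). With $f=\sum_i\ell_if_i$, the subgradient inequality shows that $\hat\phi=\phi_f$. Lemma 5.1(b) completes the proof. ∎

### 5.2. Proof of Theorem 2.2

*(i) implies (ii).* Take a LAD fit of $f-\phi_f$ and apply Lemma 5.1(b).

*(ii) implies (i).* Given $f$, let $g\in\mathcal K_{\mathcal T}$ attain the maximum in (5.1). Choose $\xi\in\mathcal T$ with $\psi=h(f+g-\xi)\in\mathcal K_{\mathcal T}$. By Lemma 5.1(a),

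$$0\ge\langle g-\psi,f+g-\xi-\psi\rangle=\langle g-\psi,f\rangle+R(g-\psi).$$

Both terms on the right are nonnegative, so $\psi=g$. The same lemma then gives $\|f-\xi\|=\langle g,f-\xi\rangle=\operatorname{dist}(f,\mathcal T)$.

*(i) implies (iii).* Statement (H) follows from Theorem 2.1(b). For a boundary class, some linear form $\ell^tx$ is nonconstant on $D$ and is maximized over $D$ at $\mu$ (Rockafellar 1970, Theorem 11.6). Its maximum is positive by symmetry. Put $f=\sum_i\ell_if_i$, let $\xi$ be a LAD fit of $f$, and put $z=f-\xi$. By (5.1),

$$\langle\hat\phi,z\rangle=\operatorname{dist}(f,\mathcal T)=\|z\|>0 .$$

Thus $z\neq0$ and $\hat\phi\cdot z=c|z|$ a.s., which is (S).

*(iii) implies (i).* Let $f\notin\mathcal T$, and take $d=1$, $f_1=f$, and $\mu=\operatorname{dist}(f,\mathcal T)>0$. By (5.1), this is a nonempty boundary class. Statement (S) gives a nonzero $z=\ell f-\xi$ with $\|z\|=\langle\hat\phi,z\rangle=\ell\mu$. Then $\ell>0$, and $\xi/\ell$ is a LAD fit of $f$.

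*The last assertion.* Suppose that $\mathcal T$ vanishes on $\Omega_0$, where $P(\Omega_0)>0$, and that $f$ has no LAD fit. Setting $f=0$ on $\Omega_0$ preserves this property. Let $g$ attain the maximum in (5.1). Its values on $\Omega_0$ can be chosen freely within the bound, so take $g=cu/2$ there, for a unit vector $u$. Let $g'$ equal $cu$ on $\Omega_0$ and $g$ elsewhere.

Consider the class with $d=1$, $f_1=f+g$, and $\mu=\langle g,f_1\rangle>0$. Since $\langle g',f_1\rangle>\mu$, it contains $\kappa g'$ for some $\kappa\in(0,1)$ and is interior. Every member satisfies

$$\langle\phi,g\rangle=\mu-\langle\phi,f\rangle\ge R(g),$$

so $\hat\phi=g$ by the Cauchy–Schwarz inequality.

If $g=h(\ell f_1-\xi)$ with $\xi\in\mathcal T$, the values on $\Omega_0$ force $\ell=1$. Lemma 5.1(a) then gives $\|f-\xi\|=\langle g,f\rangle=\operatorname{dist}(f,\mathcal T)$, a contradiction. Hence (H) fails. ∎

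### 5.3. Proof of Corollary 2.1

Write $M(\phi)=[R(\phi)+\rho^2\|\phi\|_\infty^2]/2$. Its feasible sublevel sets are uniformly bounded, convex, and closed in $L_2$. Since $M$ is strictly convex, there is a unique minimizer $\hat\phi$. Put $c=\|\hat\phi\|_\infty$, which is positive because $\mu\ne0$.

Let $\mathcal N$ be the space of essentially bounded functions orthogonal to $\mathcal T$. The function $x\mapsto\inf\{M(\phi):\phi\in\mathcal N,\ \Gamma\phi=x\}$ is finite and convex on the linear space $\Gamma(\mathcal N)$. A subgradient at $\mu$ gives $f\in\operatorname{span}(f_1,\dots,f_d)$ such that $\hat\phi$ minimizes $M-\langle\cdot,f\rangle$ over $\mathcal N$.

As $\|\phi\|_\infty\le c$ on $\mathcal K_{\mathcal T}$, it follows that $\hat\phi=\phi_f$. Lemma 5.1(b) gives $\hat\phi=h(z)$ with $z=f-\xi\in\mathcal S$. Finally, differentiation along $t\hat\phi$ at $t=1$ yields

$$\rho^2c^2=\langle\hat\phi,z-\hat\phi\rangle=cE(|z|-c)_+ .\qquad∎$$

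### 5.4. Proof of Theorem 2.3

Let $E_Z$ denote conditional expectation given $Z$. Put $\alpha=\sum_j\alpha_j$ and $G(t)=P(X\ge t\mid Z)$, suppressing $Z$. By condition (i),

$$G(\tau)=P(C=\tau\mid Z)\exp\left(-\int_0^\tau\alpha\,dt\right)>0 .$$

Given $Z$, an observed event of cause $j$ has subdensity $G\alpha_j$. Hence, for nonnegative or integrable functions $F_j$ with $F_0=0$,

$$E_ZF_\Delta(X)=\sum_j\int_0^\tau F_jG\alpha_j\,dt=E_Z\sum_j\int_0^XF_j\alpha_j\,dt. \tag{5.2}$$

*Step 1: a score controls its pair.* Let $w=I(a,b)$ and $N(t)=\sum_j\int_0^t|b_j|\alpha_j\,ds$. By (5.2), $E_Zw=a$, so $|a|\le E_Z|w|$. Also $|b_\Delta(X)|\le|w|+|a|+N(X)$. Integration over $\{\Delta\ne0,\ X\le t\}$ gives

$$G(\tau)N(t)\le2E_Z|w|+\int_0^tN\alpha\,ds .$$

By Gronwall's inequality,

$$\theta(Z)\,[\,|a|+N(\tau)\,]\le E_Z|w|,\qquad
\frac1{\theta(Z)}=1+\frac{2}{G(\tau)}\exp\left(\frac1{G(\tau)}\int_0^\tau\alpha\,dt\right). \tag{5.3}$$

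*Step 2: a limit pair.* Let $f\in L$, and choose $w_n=I(a_n,b_n)\in\mathcal T(\mathcal E)$ with $\|f-w_n\|\to\operatorname{dist}(f,\mathcal T(\mathcal E))$. The measure $c\theta\,d\omega$ is finite, because $\theta\,(1+\int_0^\tau\alpha\,dt)\le1$, and it has the same null sets as $\omega$. By (5.3), the pairs $(a_n,b_n)$ are bounded in $L_1(c\theta\,d\omega)$.

The theorem of Komlós (1967) states that a bounded sequence in $L_1$ of a finite measure has a subsequence whose arithmetic means converge almost everywhere to an integrable function. By convexity, these means still form a minimizing sequence. It may therefore be assumed that $(a_n,b_n)\to(a,b)$ almost everywhere. Condition (ii) gives $(a,b)\in\mathcal E$, and integrability ensures that $I(a,b)$ is defined.

Put $g=f-I(a,b)$. Then $E_Z|g|<\infty$ a.s.

*Step 3: the limit is a LAD fit.* It is claimed that

$$E_Z|g|\le\liminf_nE_Z|f-w_n|\quad\text{a.s.} \tag{5.4}$$

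Fix $Z$ outside a null set, so that $a_n\to a$ and $\sigma_{n,j}=b_{n,j}-b_j\to0$ almost everywhere for $\alpha_j\,dt$. If the lower limit is finite, pass to a subsequence attaining it. By (5.3), along this subsequence $\sum_j\int_0^\tau|\sigma_{n,j}|\alpha_j\,dt\le K$ for some finite $K=K(Z)$. Put

$$s_n=\sigma_{n,\Delta}(X),\qquad k_n=\sum_j\int_0^X\sigma_{n,j}\alpha_j\,dt .$$

Then $s_n\to0$ conditionally almost surely and $|k_n|\le K$. By (5.2), $E_Z|k_n|\le E_Z|s_n|$. Moreover,

$$f-w_n=g+k_n-s_n-(a_n-a).$$

The inequality $|x-y|\ge|x|+|y|-2\min(|x|,|y|)$ gives

$$E_Z|f-w_n|\ge E_Z|g+k_n|+E_Z|s_n|-2E_Z\min(|g|+K,|s_n|)-|a_n-a| .$$

The first two terms on the right add up to at least $E_Z|g|$. The third tends to zero by dominated convergence, and the fourth also tends to zero. This proves (5.4).

Multiply (5.4) by $c(Z)$ and apply Fatou's lemma to obtain $\|g\|\le\operatorname{dist}(f,\mathcal T(\mathcal E))$. Thus $I(a,b)=f-g$ belongs to $\mathcal T(\mathcal E)$ and attains the distance. Taking $f$ in the closure shows that $\mathcal T(\mathcal E)$ is closed. ∎

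### 5.5. Proof of Theorem 3.1

Let $\tau_0$ be the first time at which $\nu$ reaches $\nu(\tau)$. On $\{X\ge\tau_0\}$, $\Delta=0$ a.s. For $t\le\tau_0$, let $Q_t$ be the measure $rG(t)\,dP_Z$. It dominates $Q=Q_{\tau_0}$, which has the same null sets as $P_Z$. Below, $K$ denotes positive constants independent of $t$ and $Z$, and statements involving $\zeta(t)$ hold for $\nu$-almost every $t$.

*Step 1: integrable multipliers.* Let $\bar z(t)$ be the mean of $Z$ under the normalized measure $Q_t$. The usual efficient score $\Lambda-B\bar z$ is bounded and has conditional mean zero. By the isometry for counting process martingales, it is orthogonal to every $B\eta$, and

$$E[(\Lambda-B\bar z)\Lambda^t]=\iint(Z-\bar z(t))(Z-\bar z(t))^t\,dQ_t\,d\nu(t).$$

This matrix is positive definite, so $c_0<\infty$.

Let $\mathcal E$ consist of the pairs with $b=\zeta(t)$, where $a$ is constant in case (I) and arbitrary in case (II). Theorem 2.3 applies. Since $E|B\zeta|\le K\int|\zeta|\,d\nu$, the space $\mathcal T(\mathcal E)$ consists of the functions $a+B\zeta$ with $a$ integrable and $\zeta\in L_1(\nu)$. By density, a bounded $\phi$ is orthogonal to it exactly when $\phi$ satisfies the centering and orthogonality conditions of Section 3.2.

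Sufficiency of (3.1) now follows from Theorem 2.1(a). By Theorem 2.2 for $c>c_0$, and by Corollary 2.1 for the mean square error problem, the optimal function is

$$\hat\phi=h(z),\qquad z=A\Lambda+a+B\zeta,$$

with $a$ and $\zeta$ integrable.

The moment conditions give

$$A^t=E(\hat\phi z^t)=E[\min(1,c/|z|)\,zz^t].$$

If $v^tAv=0$, then $v^t\hat\phi=0$ a.s., so $v^t=v^tE(\hat\phi\Lambda^t)=0$. Hence $A$ is positive definite.

*Step 2: $a$ is bounded.* Only case (II) needs proof. Here $E_Z|z-a|\le K$, $E_Zz=a$, and $E_Z\hat\phi=0$. Since $h(z)\cdot z\ge c|z|-c^2$,

$$c|a|-c^2\le E_Z(\hat\phi\cdot z)=E_Z[\hat\phi\cdot(z-a)]\le cK .$$

In both cases, put

$$p(t,Z)=a-r\int_0^t(AZ+\zeta)\,d\nu,\qquad \psi_t(Z)=h\big(p(t,Z)+AZ+\zeta(t)\big).$$

Then $|p(t,Z)|+|AZ|\le K_0$ for a constant $K_0$. Further, $\hat\phi=\psi_X(Z)$ if $\Delta=1$, and $\hat\phi=h(p(X,Z))$ if $\Delta=0$.

*Step 3: the case $q=1$.* Let $\zeta'$ be $\zeta$ clipped at norm $c+K_0$. Put

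$$\sigma=\zeta-\zeta',\qquad s=\Delta\sigma(X),\qquad k=r\int_0^X\sigma\,d\nu .$$

Where $s\ne0$, both $z$ and $z-s$ have the sign of $s$ and norm at least $c$. Hence $h(z-s)=\hat\phi$ and $\langle\hat\phi,s\rangle=\|s\|$. Orthogonality to $B\sigma=s-k$, together with (5.2), gives $\langle\hat\phi,k\rangle=\|s\|\ge\|k\|$. By Lemma 5.1(a),

$$\langle\hat\phi,z-s+k-\hat\phi\rangle\ge\|z-s-\hat\phi\|+\|k\|\ge\|z-s+k-\hat\phi\| .$$

Equality must hold because $\hat\phi\in\mathcal K$. Thus $\hat\phi=h(z-B\sigma)$, and $\zeta$ can be replaced by the bounded function $\zeta'$.

*Step 4: a sufficient condition for boundedness.* Orthogonality to all $B\eta$ gives

$$\int\psi_t\,dQ_t=E[r\hat\phi\,1\{X\ge t\}].$$

Hence, simultaneously for all unit vectors $u$,

$$\int(c-\psi_t\cdot u)\,dQ_t=\gamma_u(t),\qquad
\gamma_u(t)=E[r(c-\hat\phi\cdot u)1\{X\ge t\}]. \tag{5.5}$$

Each $\gamma_u$ is nonnegative, nonincreasing, and left continuous.

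Suppose that $\gamma=\min_{|u|=1}\gamma_u(\tau_0)>0$. If $|\zeta(t)|\ge c+K_0$ and $u=\zeta(t)/|\zeta(t)|$, then

$$\psi_t\cdot u\ge c\,\frac{|\zeta(t)|-K_0}{|\zeta(t)|+K_0}.$$

Thus (5.5) gives $\gamma\le2cK_0E(r)/|\zeta(t)|$, and $\zeta$ is essentially bounded. It remains to show that $\gamma>0$ when $q\ge2$.

*Step 5: the case $q\ge2$.* Suppose instead that $\gamma_u(\tau_0)=0$ for a unit vector $u$. Then $\hat\phi=cu$ on $\{X\ge\tau_0\}$. Since $G(\tau_0)>0$,

$$p(\tau_0,Z)\in\{xu:x\ge c\}\quad\text{a.s.} \tag{5.6}$$

Let $\Pi$ be the orthogonal projection onto $u^\perp$, and put

$$\varepsilon(t)=\int_t^{\tau_0}(1+|\Pi\zeta|)\,d\nu .$$

This function is positive for $t<\tau_0$ and decreases to zero. By (5.6), $|\Pi p(t,Z)|\le K\varepsilon(t)$.

Since $q\ge2$ and $A$ is nonsingular, $\Pi A\ne0$. By condition (i), $\Pi AZ$ is not $Q$-almost surely constant. Therefore

$$\|\Pi AZ+x\|_{L_2(Q)}\ge(1+|x|)/K\qquad\text{for all }x\in u^\perp .$$

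The clipping factor in $\psi_t$ is at least $1/[K(1+|\zeta(t)|)]$. Also,

$$|\Pi\psi_t|^2\le c^2-(\psi_t\cdot u)^2\le2c(c-\psi_t\cdot u).$$

It follows from (5.5) that

$$\|\Pi p(t,\cdot)+\Pi AZ+\Pi\zeta(t)\|_{L_2(Q)}\le K(1+|\zeta(t)|)\,\gamma_u(t)^{1/2}.$$

The term $\Pi p(t,\cdot)$ tends to zero uniformly. Hence, for $t$ near $\tau_0$,

$$1+|\Pi\zeta(t)|\le K(1+|\zeta(t)|)\,\gamma_u(t)^{1/2}. \tag{5.7}$$

As $\gamma_u(t)\to0$, inequality (5.7) shows that $|\zeta(t)|\to\infty$ and $|\Pi\zeta(t)|/|\zeta(t)|\to0$. Thus $|\zeta(t)\cdot u|>K_0$ near $\tau_0$. A negative sign would give $\psi_t\cdot u\le0$, and then $\gamma_u(t)\ge cQ(R^q)$ by (5.5), which is impossible near $\tau_0$. Therefore $(AZ+\zeta(t))\cdot u\ge0$ there. By (5.6), $p(t,Z)\cdot u\ge c$ there as well.

For a vector $x$ with $x\cdot u\ge c$,

$$c-h(x)\cdot u=c\left(1-\frac{x\cdot u}{|x|}\right)\le\frac{c|\Pi x|^2}{|x|^2}\le\frac{|\Pi x|^2}{c}.$$

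Hence the censored observations contribute at most $K\varepsilon(t)^2$ to $\gamma_u(t)$. By (5.5) and the boundedness of $r$, the observed events contribute

$$\int_t^{\tau_0}\!\!\int r(c-\psi_s\cdot u)\,dQ_s\,d\nu(s)\le K\int_t^{\tau_0}\gamma_u\,d\nu\le K[\nu(\tau_0)-\nu(t)]\,\gamma_u(t).$$

For $t$ near $\tau_0$, this is at most $\gamma_u(t)/2$. Consequently $\gamma_u(t)\le K\varepsilon(t)^2$.

Substitute this bound into (5.7) and integrate over $[t,\tau_0]$. Since $\varepsilon$ is nonincreasing,

$$\varepsilon(t)\le K\varepsilon(t)\int_t^{\tau_0}(1+|\zeta|)\,d\nu .$$

The integral tends to zero because $\zeta\in L_1(\nu)$, while $\varepsilon(t)>0$. This contradiction shows that $\gamma>0$, and Step 4 completes the proof. ∎

## References

1. H. Brézis and E. Lieb, A relation between pointwise convergence of functions and convergence of functionals, *Proc. Amer. Math. Soc.*, **88** (1983), 486-490.
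2. A. V. Bukhvalov and G. Ya. Lozanovskii, On sets closed in measure in spaces of measurable functions, *Soviet Math. Dokl.*, **14** (1973), 1563-1565.
3. F. Delbaen and W. Schachermayer, A compactness principle for bounded sequences of martingales with applications, *Progr. Probab.*, **45** (1999), 137-173.
4. R. Hable, P. Ruckdeschel and H. Rieder, Optimal robust influence functions in semiparametric regression, *J. Statist. Plann. Inference*, **140** (2010), 226-245.
5. F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*, Wiley, New York, 1986.
6. P. J. Huber, Robust estimation of a location parameter, *Ann. Math. Statist.*, **35** (1964), 73-101.
7. J. Komlós, A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.*, **18** (1967), 217-229.
8. H. Rieder, *Robust Asymptotic Statistics*, Springer-Verlag, New York, 1994.
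9. H. Rieder, Connections between semiparametrics and robustness, arXiv:1306.5461, 2013.
10. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
11. Y. She and A. B. Owen, Outlier detection using nonconvex penalized regression, *J. Amer. Statist. Assoc.*, **106** (2011), 626-639.
12. L. Z. Shen, On optimal B-robust influence functions in semiparametric models, *Ann. Statist.*, **23** (1995), 968-989.
13. W. H. Wei, Robust estimation: location-scale and regression problems, *Taiwanese J. Math.*, **17** (2013), 1055-1093.
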